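# Near-Optimal Complete Query Sets for Inferring Symmetric Functions in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of queries to a synchronous dynamical system is complete if the responses determine all symmetric local functions. On a graph with $n$ nodes and maximum degree $\Delta$, such a set needs at least $\Delta+2$ queries. Adiga et al. showed that $O(\Delta(\log\Delta)^{2.5})$ suffice, and asked for better bounds and for a construction. We show that $O(\Delta(\log\log n)^2)$ queries suffice on every regular or nearly regular graph, and that $O(\Delta\sqrt{\log n\log\log n})$ suffice on every graph. We also construct complete sets of size $O(\Delta\log\Delta)$ in expected polynomial time. The first two bounds avoid the logarithmic cost of random covering by aiming each query at the different inputs that different nodes are still missing.

## 1 Introduction

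### 1.1 Motivation

In many models of social behavior, a user's choice depends only on how many members of the user's neighborhood are active. This number is the user's *score*. An experimenter who knows the network can learn these choice functions by activating sets of users and recording the responses. Every user must be shown every possible score.

A node of degree $\Delta$ alone requires $\Delta+2$ queries. Since neighborhoods overlap, scores cannot be set independently. The basic question is how much more it costs to learn the whole network than to learn its most connected node.

Random queries suggest a logarithmic overhead. A batch of $O(\Delta)$ random queries misses a constant fraction of the scores, and each repetition reduces that fraction by a constant factor. We show that the overhead is smaller on all graphs of polynomial degree, and exponentially smaller on regular ones.

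### 1.2 Summary of Contributions

All results are for the batch mode, in which the queries are chosen before any response is seen.

1. **Regular and nearly regular graphs.** Every regular graph has a complete query set of size $O(\Delta(\log\log n)^2)$. More generally, if the degrees lie in $m$ intervals of length $\Delta^{0.9}$, then $O(\Delta(\log m+\log\log n)^2)$ queries suffice (Theorem 7.1).

2. **All graphs.** Every graph has a complete query set of size $O(\Delta\sqrt{\log n\log\log n})$ (Theorem 7.2).

3. **An efficient construction.** A complete query set of size $O(\Delta\log\Delta)$ can be found for every graph in expected polynomial time (Theorem 3.2).

The first two items are existence results with large constants. We do not settle whether $O(\Delta)$ queries always suffice.

Their proofs have three steps. We first complete most neighborhoods, so that each node lies in few of the remaining ones. An entropy argument then lets Boolean queries imitate queries in which nodes carry large integer weights. Finally, we arrange for the positions of the missing scores to encode why they are missing. A weighted query can read this information, and so hits a missing score far more often than a random query does.

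### 1.3 Related Work

Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns introduced the problem in [1], with bounds of $O(\Delta^2)$ and $O(\Delta^{1.5}\log n)$. In [2], they used a partition lemma of Füredi and Kahn to obtain $O(\Delta(\log\Delta)^{2.5})$. To our knowledge this is the best published general bound; see also their journal article [3]. Learning an unknown network is studied in [7, 14].

For the related problem of partitioning a graph into dominating sets, the factor $\log\Delta$ lost by the Lovász Local Lemma is necessary [9]. In the other direction, Alon and Alweiss [4], using a method of Gargano, Körner and Vaccaro [10], beat random constructions of vectors whose pairwise differences contain every residue. Their work suggested that one query could do several jobs at once.

We use Brown's criterion for subset sums [6] and the conditional form of the Local Lemma [11]. The exchange of sets with equal scores in Section 5 is in the spirit of partial coloring [5, 15] and almost-periodicity [8]. Section 6 uses the classical Fejér kernel.

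## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems and Queries

A **synchronous dynamical system** (SyDS) on a graph $G(V,E)$ gives each node $v$ a Boolean state and a local function of the states in its closed neighborhood $N[v]$. The function is **symmetric** if it depends only on the number of 1's among its inputs.

A **query** is a set $x\subseteq V$ of nodes placed in state 1. The response lists the values of all local functions. A query set is **complete** if, for each $v$, the score $|x\cap N[v]|$ takes every value in $\{0,\dots,|N[v]|\}$. This condition is necessary and sufficient for inferring arbitrary symmetric functions.

### 2.2 Hypergraph Concepts

We treat closed neighborhoods as hyperedges. All our hypergraphs have at most $n$ nodes and at most $n$ hyperedges, counted with multiplicity. We write $\deg\mathcal H$ for the largest number of hyperedges containing one node. An **$s$-hypergraph** has all hyperedge sizes in $[s,2s)$.

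For a set $x$, write $x(e)=|x\cap e|$. For a weight function $\lambda$, write $\lambda(e)=\sum_{u\in e}\lambda_u$. A query set **completes** $e$ if its scores $x(e)$ include $0,\dots,|e|$.

Let $L=\lceil\ln n\rceil$. From Section 4 on, we assume that $n$ exceeds a large absolute constant, which affects only the constants in our bounds. The probabilistic tools we use are stated in Appendix A.1.

## 3 Constructing Complete Query Sets Efficiently

This section gives the logarithmic bound, which also serves as a subroutine later.

**Lemma 3.1.** *If all hyperedges have size at most $d$ and $\deg\mathcal H\le D$, then $O(d\log(2dD))$ queries complete $\mathcal H$. They can be found in expected polynomial time.*

*Proof.* In one trial, give each node an independent uniform label in $(0,1)$. For $0\le i\le 2d$, query the nodes with label at most $i/(2d)$. Only the labels rounded up to this grid need to be generated.

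The scores $0$ and $|e|$ always occur. Any other score $t$ occurs if the $t$-th and $(t+1)$-st smallest labels in $e$ differ by more than $1/(2d)$. This has probability $(1-1/(2d))^{|e|}\ge1/2$.

After $\lceil\log_2(8d^2D)\rceil$ trials, $e$ is incomplete with probability at most $1/(8dD)$. This event shares variables with fewer than $dD$ others, so Theorem A.3 applies. □

Taking $d=D=\Delta+1$ gives the following result.

**Theorem 3.2.** *For every graph with $\Delta\ge2$, a complete query set of size $O(\Delta\log\Delta)$ can be constructed in expected polynomial time.*

## 4 Reducing the Degree

In this section, we use few queries to make the hypergraph of incomplete neighborhoods sparser. The first lemma shows that it is enough to produce one long run of scores.

**Lemma 4.1.** *Let $\mathcal H$ be an $s$-hypergraph, and let $U(e)\le5s/L$ for all $e\in\mathcal H$. Suppose a family $Q$ of subsets of $U$ attains $\ell\ge L^2$ consecutive scores on each hyperedge. Then $O(s|Q|/\ell)$ queries complete $\mathcal H$.*

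*Proof.* We may assume $\mathcal H\ne\emptyset$, so $\ell\le s$ and $\ell\le|Q|$. By the Chernoff bound, $V\setminus U$ can be split into $\lceil4s/\ell\rceil$ parts, each meeting every hyperedge in at most $\ell$ nodes. Order the parts, and join each member of $Q$ with each prefix of them. These queries attain every score from $U(e)$ to $|e\setminus U|$.

Lemma 3.1 completes the sets $e\cap U$ with $O(s)$ subsets of $U$. Using each with and without $V\setminus U$ supplies the remaining scores. □

Call $r$ **admissible** if it is a power of 16 and $r\ge L^8$. Whenever $r$ is given, we put
$$K=r^{1/4},\qquad g=r^{1/2},\qquad h=\log_2(256g).$$
A **seed set** is a set $X$ with $r/4\le X(e)\le r$ for every hyperedge $e$.

Let $m_t=2^t+1.5^t$. A **counter** is a random sequence of disjoint sets $S_0,\dots,S_h\subseteq X$. Independently, each seed enters $S_t$ with probability $m_t/(4r)$, and enters none of the sets with the remaining probability. The queries of the counter are the $512g$ unions of its sets. The counter **works** for $e$ if these attain all the scores $0,\dots,16g$.

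For a hyperedge $e$, put $Y_t=S_t(e)$ and $\rho=X(e)/(4r)\in[1/16,1/4]$. Let $t_1$ be a large absolute constant. Define
$$(\mu_t,w_t)=\begin{cases}(2^t,\,1)&t<t_1,\\ \big(\lceil\rho m_t\rceil,\,\lfloor1.5^t/100\rfloor\big)&t\ge t_1,\end{cases}
\qquad \phi_t=\max\Big\{0,\,1-\frac{|Y_t-\mu_t|}{w_t}\Big\}.$$
Thus $\phi_t$ measures how close $Y_t$ is to a target value $\mu_t\le 2^t$. The next two lemmas are proved in the appendix.

**Lemma 4.2.** *There is an absolute constant $\gamma>0$ such that:*

*(i) If $\phi_t>0$ for all $t\le h$, the counter works for $e$.*

*(ii) $\mathbb E\prod_{t\le h}\phi_t\ge\gamma$. In particular, the counter works for $e$ with probability at least $\gamma$.*

*(iii) Let $t_1\le j\le h$. Except with probability $O(\exp(-\Omega((9/8)^j)))$, we have $\sum_{t\le j}Y_t\le2^{j+2}$ and $\phi_t>0$ for all $t>j$.*

**Lemma 4.3.** *Let $r$ be admissible, and give the nodes of a seed set $X$ independent random labels. Suppose each hyperedge $e$ fails with probability at most $r^{-80}$, and its failure depends only on the labels in $e\cap X$. Then, for some labeling, the failing hyperedges have degree at most $(\deg\mathcal H)/r$.*

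**Proposition 4.4.** *If $\mathcal H$ is an $s$-hypergraph with $s\ge L^{10}$, then $O(s\log L)$ queries complete all of $\mathcal H$ except a subfamily of degree at most $(\deg\mathcal H)/L^8$.*

*Proof.* Let $r$ be the least admissible number. Sampling nodes at rate $r/(3s)$ gives a seed set $X$ with positive probability. Take $\lceil80\ln r/\gamma\rceil$ independent counters, and say that $e$ fails if none works for it. Fix the counters by Lemma 4.3. Apply Lemma 4.1 to the hyperedges that do not fail, with $U=X$ and $\ell=16g$. □

## 5 Simulating Weighted Queries

A node contributes 0 or 1 to a score. In this section, we show that when the degree is small, most seeds can be made to contribute large weights.

**Lemma 5.1.** *Let $r$ be admissible. Let $\mathcal H\neq\emptyset$ have hyperedge sizes in $[0.9s,2s]$ and $\deg\mathcal H\le s/r^{25}$. There exist a seed set $X$, a set $R$ disjoint from $X$ with $R(e)\le3s/L$ for all $e$, a set $z\subseteq R$, a partition of $\mathcal H$ into possibly empty classes $\mathcal H_1,\dots,\mathcal H_L$, and sets $B_1,\dots,B_L\subseteq X$ such that:*

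*(i) $B_j(e)\le L^2$ for each $e\in\mathcal H_j$.*

*(ii) All but at most $|\mathcal H|/r$ hyperedges belong to $\mathcal H_1$ and avoid $B_1$.*

*(iii) For each $j$ and each $\lambda:X\to\{0,\dots,r\}$ vanishing on $B_j$, there is a random set $y\subseteq R$ with*
$$\Pr[\,y(e)=z(e)+\lambda(e)\,]\ge1-r^{-2}\quad\text{for each }e\in\mathcal H_j.$$

*Proof.* **The random setup.** By the Chernoff bound, there are $r$ disjoint sets of nodes, called *parts*, each meeting every $e$ in $(1\pm0.01)|e|/(Lr)$ nodes. Fix them, and give each part $r^5$ initially empty *reservoirs*.

Independently, each node of a part becomes a seed with probability $\xi=Lr/(3s)\le r^{-23}$. Otherwise it joins a uniformly random reservoir of its part, and also joins $z$ with probability $r^{-9}$. Let $X$ be the set of seeds and $R$ the union of the reservoirs. Then $R(e)\le3s/L$. The expected number of seeds of $e$ in one part is between $0.29$ and $0.68$, so $X$ is a seed set with probability $1-o(1)$.

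**An exchange.** Fix a subfamily $\mathcal F\subseteq\mathcal H$ and one reservoir $R'$. Let $T$ contain each seed of its part independently with probability $p=r^{-4}$. Put
$$W=R'\cup T,\qquad x=(z\cap R')\cup T,\qquad \sigma=(x(e))_{e\in\mathcal F}.$$
Over the randomness of both the setup and $T$, the nodes of the part behave independently. Each lies in $T$, $R'$ and $z\cap R'$ with probabilities $\xi p$, $(1-\xi)r^{-5}$ and $(1-\xi)r^{-14}$, respectively. Hence:

- Given $W$, its nodes lie in $x$ independently with a common probability $\alpha\le2r^{-9}$.
- Given $(W,x)$, each node of $x$ lies in $T$ with a common probability $\tau\le2\xi r^{10}$.

Using fresh randomness, draw $x'$ from the conditional law of $x$ given $(W,\sigma)$. We keep this same sampling rule after the setup has been fixed. Since $x'$ and $x$ have equal scores on $\mathcal F$, the set $x'\setminus T\subseteq R'$ satisfies
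$$(x'\setminus T)(e)=(z\cap R')(e)+(T\setminus x')(e)\qquad(e\in\mathcal F).\tag{1}$$
So the reservoir imitates the addition of $T$, apart from the nodes of $T\cap x'$.

To bound this loss, let $\nu_u=\Pr[u\in x\mid W,\sigma]$ and $\iota_u=\mathbb E[\mathbf 1_{u\in W}(\nu_u-\alpha)^2]$. The sets $T$ and $x'$ are independent given $(W,x)$, so
$$\Pr[u\in T\cap x']=\tau\,\mathbb E\nu_u^2=\tau\big(\alpha^2\Pr[u\in W]+\iota_u\big)=\xi p\alpha+\tau\iota_u.\tag{2}$$
Write $I$ for mutual information. Pinsker's inequality and the independence of the coordinates of $x$ given $W$ yield
$$2\sum_u\iota_u\le\sum_uI(\mathbf 1_{u\in x};\sigma\mid W)\le I(x;\sigma\mid W)\le|\mathcal F|\ln(n+1)\le2L|\mathcal F|.\tag{3}$$

**The classes.** Let $f_u$ be the sum of $\Pr[u\in T\cap x'\mid\text{setup}]$ over the reservoirs in the part of $u$. It is zero unless $u$ is a seed. Put $B_{\mathcal F}=\{u:f_u>r^{-4}\}$. There are $r^6$ reservoirs in all, so (2) and (3) give
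$$\sum_{e\in\mathcal F}\mathbb E f(e)\le r^6|\mathcal F|\big(2r^{-13}+2\xi r^{10}L\deg\mathcal H\big)\le3r^{-7}|\mathcal F|.$$
Consequently $\sum_{e\in\mathcal F}\mathbb EB_{\mathcal F}(e)\le3r^{-3}|\mathcal F|$.

Starting from $\mathcal F_1=\mathcal H$, define
$$B_j=B_{\mathcal F_j},\qquad \mathcal H_j=\{e\in\mathcal F_j:\mathbb EB_j(e)\le r^{-3/2}\},\qquad \mathcal F_{j+1}=\mathcal F_j\setminus\mathcal H_j.$$
Then $|\mathcal F_{j+1}|\le3r^{-3/2}|\mathcal F_j|$, so $L$ classes suffice. The classes are defined by expectations and do not depend on the outcome of the setup.

The restriction of $B_j$ to a part depends only on the setup in that part. For $e\in\mathcal H_j$, the number of parts meeting $e\cap B_j$ is therefore a sum of independent indicators with mean at most 1. So is the number of seeds of $e$ in any one part. Each such sum reaches $L$ with probability at most $1/L!=n^{-\omega(1)}$. Thus (i) holds with probability $1-o(1)$.

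The expected number of exceptions in (ii) is at most $4r^{-3/2}|\mathcal H|$, so (ii) also holds with probability $1-o(1)$. Fix a setup in which $X$ is a seed set and (i) and (ii) hold.

**Simulating $\lambda$.** Independently, each seed $u$ selects some reservoirs of its part. With probability $(r-\lambda_u)/(r^5-\lambda_u)\le p$ it selects all of them. Otherwise it selects $\lambda_u$ of them uniformly. Each reservoir is selected by $u$ with probability exactly $p$.

In each reservoir, perform the exchange for $\mathcal F_j$, taking $T$ to be the seeds that selected it. This $T$ has the required distribution. Let $y$ be the union of the resulting sets $x'\setminus T$.

By (1), $y(e)-z(e)$ is a sum of contributions from the seeds of $e$. A seed $u\notin B_j$ contributes $\lambda_u$ except with probability at most $p+f_u\le2r^{-4}$. A seed in $B_j$ contributes 0 except with probability at most $p$. A union bound over at most $r$ seeds proves (iii). □

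We will use this lemma through the following structure.

**Definition.** An **$r$-ruler with $M$ types** for an $s$-hypergraph consists of:

- a seed set $X$, and a set $U$ disjoint from $X$ with $U(e)\le4s/L$ for all $e$;
- an integer offset $o_e$ and an integer *unit* $g_e\in[g,14g]$ for each $e$;
- a partition of the hyperedges into at most $M$ *types*. Hyperedges of one type share a unit and a set $B\subseteq X$, with $B(e)\le L^2$ for each of them.

A set $P\subseteq U$ **reads** $a$ on $e$ if $|P(e)-o_e-ag_e|\le g$. We require:

**(R1)** For each integer $0\le a<K$, some set $P_a$ reads $a$ on every hyperedge.

**(R2)** For each type, integer $|b|\le K$ and $\lambda:X\to\{0,\dots,K\}$ vanishing on $B$, there is a random set that reads $b+\lambda(e)$ on $e$ with probability at least $1/2$, for each $e$ of that type.

**Lemma 5.2.** *Let $r$ be admissible, and let $\mathcal H\ne\emptyset$ be an $s$-hypergraph with $\deg\mathcal H\le s/r^{25}$.*

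*(a) If $\lfloor g|e|/s\rfloor$ takes at most $m'$ values, then $\mathcal H$ has an $r$-ruler with $m'L$ types.*

*(b) In all cases, after deleting at most $2|\mathcal H|/r$ hyperedges, there is an $r$-ruler with $8L^2$ types.*

*Proof.* (a) Put $g_e=\lfloor g|e|/s\rfloor$. Give the nodes independent uniform labels in $(0,1)$. For $|b|\le K$, let $A_b$ contain those with label at most $(K+b)g/s$. The mean of $A_b(e)$ is at most $4K^3$ and is within $2K$ of $(K+b)g_e$. A deviation of $g/2$ from the mean has probability at most $2\exp(-K/48)$. Since $K\ge L^2$, we can fix labels with $|A_b(e)-(K+b)g_e|\le g$ for all $b$ and $e$.

Delete the nodes of $A_K$, which removes at most $5K^3$ nodes from each hyperedge, and apply Lemma 5.1. Set $U=A_K\cup R$ and $o_e=z(e)+Kg_e$. A type consists of a class $\mathcal H_j$ and a value of $g_e$, with $B=B_j$. For (R1), use $A_a\cup z$. For (R2), use $A_b\cup y$, where $y$ simulates $g_e\lambda$.

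(b) Apply Lemma 5.1, and keep the hyperedges of $\mathcal H_1$ that avoid $B_1$. Sampling $X$ at rate $6L^2/r$ gives a set $X_0$ with $L^2\le X_0(e)\le8L^2$ for all $e$. Put
$$d=\lceil g/L^2\rceil,\quad g_e=dX_0(e),\quad o_e=z(e)+Kg_e,\quad U=R,\quad B=B_1.$$
Types are the values of $g_e$. For (R2), simulate $(K+b)d\,\mathbf 1_{X_0\setminus B_1}+g_e\lambda$, whose entries are at most $r$.

For (R1), draw one such set for each $b=a$, with $\lambda=0$. A given hyperedge is misread by one of them with probability at most $Kr^{-2}\le1/r$. Fix an outcome with at most $|\mathcal H|/r$ misread hyperedges, and delete those. □

## 6 Aiming Queries at Missing Scores

This section contains the main construction. For integers $C$ and $k\ge\sqrt C$, define
$$h_0=\lceil17\ln(Ck)\rceil,\qquad q=2^{h_0+3},\qquad K=q^{3Ck},\qquad r=r(C,k)=K^4.$$
Note that $Ck\le q\le16(Ck)^{12}$ and $\ln r=O(Ck\log k)$. The point of the next result is that its cost does not grow with $k$.

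**Proposition 6.1.** *There is an absolute constant $c_0$ with the following property. Let $r=r(C,k)$ satisfy $r^{25}\le s$. Let the $s$-hypergraph $\mathcal H$ have an $r$-ruler with $M$ types, where $C\ge c_0\ln(ML)$. Then:*

*(a) Some $O(sC)$ queries complete all but a subfamily of degree at most $(\deg\mathcal H)/r$.*

*(b) Some $O(sC)$ queries complete all but at most $|\mathcal H|/r$ hyperedges.*

*Proof.* We may assume $\mathcal H\neq\emptyset$, so $K\le n$ and $Ck\le L$. The hypotheses make $C$ and $k$ large.

Each $\mu_t$ is nondecreasing in $\rho$. The vector $\mu=(\mu_t)_{t\le h_0}$ is thus determined by its sum, and takes at most $q$ values. Refine the types so that $\mu$ is constant on each. There are now at most $qM\le K$ types.

**Addresses.** An *address* is an array $a\in\{0,\dots,q^3-1\}^{C\times k}$ with rows $a_1,\dots,a_C$. The linear map
$$\langle a\rangle=\sum_{i,j}a_{ij}\,q^{3((i-1)k+j-1)}$$
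numbers the addresses from $0$ to $K-1$. We also apply it to other integer arrays.

A pair consisting of a set $P\subseteq U$ and a counter **serves** $a$ for $e$ if $P$ reads $\langle a\rangle$ on $e$ and the counter works for $e$. Joining $P$ with the $512g$ queries of the counter then attains all scores from $o_e+\langle a\rangle g_e+g$ to $o_e+(\langle a\rangle+1)g_e+g$.

If $O(CK)$ pairs serve all addresses for $e$, then $O(CKg)$ queries attain $Kg$ consecutive scores on $e$. By Lemma 4.1, applied with $X\cup U$, all such hyperedges are completed by $O(sC)$ queries. It remains to find the pairs.

**The first $CK$ pairs.** Let $\omega=\exp(2\pi\sqrt{-1}/q)$. For a fourth root of unity $\zeta$ and $v\in\mathbb Z^k$, put
$$Z_\zeta(v)=\{j:\operatorname{Re}(\zeta\omega^{v_j})\ge1/\sqrt2\}.$$
Every $j$ belongs to this set for some $\zeta$. For each address $a$, we can therefore choose $\zeta(a)$ so that the sets $Z_i(a)=Z_{\zeta(a)}(a_i)$ satisfy $\sum_i|Z_i(a)|\ge Ck/4$.

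Take independent counters $\beta(i,Z)$ for $1\le i\le C$ and $Z\subseteq\{1,\dots,k\}$. Those with first index $i$ form *layer* $i$. For each $a$ and $i$, use the pair $(P_{\langle a\rangle},\beta(i,Z_i(a)))$. Call $a$ a **hole** for $e$ if none of its $C$ counters works for $e$.

**Fixing the counters.** Fix $e$, and let $\phi(i,Z)$ be the value of $\prod_{t\le h_0}\phi_t$ for $\beta(i,Z)$. Call a counter *tame* for $e$ if:

- $\phi_t>0$ for all $t>h_0$;
- $\sum_{t\le h_0}Y_t\le q/2$;
- $S_0,\dots,S_{h_0}$ avoid $e\cap B$.

By Lemma 4.2(i), a tame counter that does not work has $\phi(i,Z)=0$.

Since $(9/8)^{h_0}\ge(Ck)^2$, Lemma 4.2(iii) shows that the first two conditions hold except with probability $1/r$. The third fails with probability at most $L^2q/r$. Call a layer tame if all its counters are tame. The layers are independent, and each is untame with probability at most $2^k(L^2q+1)/r\le r^{-1/2}$.

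For an address $a$, define
$$\Phi_i(a)=\binom k2^{-1}\sum_{J\subseteq Z_i(a),\,|J|=2}\phi(i,Z_i(a)\setminus J)\ \in[0,1].$$
By convexity, these $C$ sums have at least $Ck^2/40$ terms in total. The terms come from distinct counters, and each has mean at least $\gamma$. The Chernoff bound gives
$$\sum_i\Phi_i(a)\ge\gamma C/40\tag{4}$$
except with probability $\exp(-\gamma Ck^2/320)$.

Say that $e$ *fails* if more than 250 layers are untame, or if (4) is false for some address. Since $\ln r=O(Ck\log k)$, this has probability at most
$$(Cr^{-1/2})^{250}+K\exp(-\gamma Ck^2/320)\le r^{-80}.$$
Failure depends only on the choices made by the seeds in $e$. Fix the counters using Lemma 4.3 for (a), and by averaging for (b). We now serve every hole of every hyperedge that does not fail.

**Probes.** Fix a type and a fourth root of unity $\zeta$. For $J=\{j,j'\}$ and $v\in\mathbb Z^k$, put
$$\psi_J(v)=\tfrac12\operatorname{Re}\big(\zeta(\omega^{v_j}+\omega^{v_{j'}})\big)\cdot\mathbf 1\big[\operatorname{Re}\omega^{v_j-v_{j'}}\ge0\big].$$
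Then $|\psi_J|\le1$. Adding $(q/2)\mathbf 1_J$ to $v$ negates $\psi_J$, so it has mean zero modulo $q$. The indicator requires the two angles to differ by at most $\pi/2$. It follows that
$$\psi_J(v)\ge0\ \text{ if }J\cap Z_\zeta(v)\neq\emptyset,\qquad \psi_J(v)\ge1/\sqrt2\ \text{ if }J\subseteq Z_\zeta(v).\tag{5}$$

Let $\theta=(\theta_t)_{t\le h_0}$ have independent coordinates with the Fejér distribution
$$\Pr[\theta_t=c]=\frac1{qw_t}\Big|\sum_{l=0}^{w_t-1}\omega^{lc}\Big|^2\qquad(0\le c<q).$$
Since $w_t\le q/2$, expanding the square gives $\mathbb E\,\omega^{\theta_ty}=\max\{0,1-|y|/w_t\}$ for integers $|y|\le q/2$. For a tame counter with $Y=(Y_t)_{t\le h_0}$, we obtain
$$\mathbb E_\theta\,\omega^{-\theta\cdot(Y-\mu)}=\prod_{t\le h_0}\phi_t.\tag{6}$$

A **probe** makes the following choices independently for each layer $i$. It picks a uniform pair $J=J_i$ and tosses a fair coin.

- On tails, it picks $b_i$ uniformly from $\{0,\dots,q^3-1\}^k$ and sets the weight function $\kappa_i$ to zero.
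- On heads, it draws $\theta$ and then picks $b_i\in\{-q^2,\dots,q^3-1\}^k$ with probability
$$\frac{1+\psi_J(b_i+(\theta\cdot\mu)\mathbf 1_J)}{(q^3+q^2)^k}.$$
It consults the counter $\beta(i,Z_\zeta(b_i)\setminus J)$. It sets $\kappa_i=\theta_t$ on $S_t\setminus B$ for $t\le h_0$, and $\kappa_i=0$ elsewhere.

For a hyperedge $e$, the probe *lands* on the array with rows $b_i+\kappa_i(e)\mathbf 1_{J_i}$. The number of this array is $\langle b\rangle+\lambda(e)$, where
$$\lambda=\sum_i\kappa_i\sum_{j\in J_i}q^{3((i-1)k+j-1)}.$$
Here $|\langle b\rangle|\le K$, $0\le\lambda\le K$, and $\lambda$ vanishes on $B$. Neither $b$ nor $\lambda$ depends on $e$ within its type. The probe outputs the random set given by (R2), paired with a fresh counter.

**Probes favor holes.** Let $e$ not fail, and let $a$ be a hole for $e$. Consider a probe for the type of $e$ with $\zeta=\zeta(a)$.

Suppose layer $i$ is tame and its coin shows heads. To land on $a_i$, the vector $b_i$ must agree with $a_i$ outside $J$. The counter consulted is then $\beta(i,Z_i(a)\setminus J)$. Given $J$ and $\theta$, the only successful choice is $b_i=a_i-(\theta\cdot Y)\mathbf 1_J$, with $Y$ taken from that counter. This choice is in range because $0\le\theta\cdot Y\le q^2$.

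Shifts along $\mathbf 1_J$ preserve the indicator in $\psi_J$. By (6), the probability of landing on $a_i$, given heads, is therefore
$$\frac{1+\mathbb E_J\big[\phi(i,Z_i(a)\setminus J)\,\psi_J(a_i)\big]}{(q^3+q^2)^k}.\tag{7}$$
By (5), a term in the expectation can be negative only if $J$ avoids $Z_i(a)$. In that case the counter consulted is $\beta(i,Z_i(a))$. It does not work, because $a$ is a hole, so the term is zero. Hence the numerator of (7) is at least $1+\Phi_i(a)/\sqrt2$.

Averaging over the coin, a tame layer lands on $a_i$ with probability at least
$$q^{-3k}(1+1/q)^{-k}\big(1+\Phi_i(a)/3\big)\ \ge\ q^{-3k}(1+1/q)^{-k}\exp(\Phi_i(a)/4).$$
Each of the at most 250 other layers does so with probability at least $q^{-3k}/2$. Multiply these bounds, using (4) and $q\ge Ck$. The output set reads the landing number with probability at least $1/2$, and the fresh counter works with probability at least $\gamma$. So the probe serves $a$ for $e$ with probability at least
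$$c_1\exp(\gamma C/160)/K,$$
where $c_1>0$ is absolute.

Take $\lceil K/(qM)\rceil$ independent probes for each type and each $\zeta$. This adds at most $8K$ pairs. Choose $c_0=2240/\gamma$, so that $\exp(\gamma C/160)\ge(ML)^{14}$. Since $q\le16L^{12}$, a given hole of a given nonfailing hyperedge remains unserved with probability at most $\exp(-c_1L^2/16)$. There are at most $nK\le n^2$ such cases, so some choice of probes serves them all. □

## 7 Complete Query Sets of Near-Optimal Size

We now prove the two main results.

**Theorem 7.1.** *If the degrees of $G$ lie in $m$ intervals of length $\Delta^{0.9}$, then $G$ has a complete query set of size $O(\Delta(\log m+\log\log n)^2)$. In particular, every regular graph has one of size $O(\Delta(\log\log n)^2)$.*

**Theorem 7.2.** *Every graph has a complete query set of size $O(\Delta\sqrt{\log n\log\log n})$.*

Both proofs start with the same reduction. If $\Delta\le L^{20}$, Lemma 3.1 suffices. Otherwise, that lemma completes the closed neighborhoods of size less than $2\Delta/L$ with $O(\Delta)$ queries. Split the rest into $s$-hypergraphs, where $s$ ranges over the powers of 2 in $[\Delta/L,\Delta+1]$. These values sum to $O(\Delta)$, so it suffices to prove each bound for one such hypergraph, with $s$ in place of the leading $\Delta$.

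The initial degree is at most $2Ls$. For any admissible $r$, repeated use of Proposition 4.4 reduces it to at most $s/r^{25}$ with $O(s\log r)$ queries. If this bound is less than 1, no hyperedge remains. We also use the inequality $r(C,k+1)\le r(C,k)^2$, which holds for all large $k$.

*Proof of Theorem 7.1.* Let $C=\lceil c_0\ln(2mL^2)\rceil$ and $k_0=\lceil\sqrt C\rceil$. Reduce the degree to at most $s/r(C,k_0)^{25}$. This takes $O(sC^{3/2}\log C)$ queries.

While the remaining hypergraph $\mathcal H$ is nonempty, let $\Lambda=s/\deg\mathcal H$. Take the largest $k\ge k_0$ for which $r=r(C,k)$ satisfies $r^{25}\le\Lambda$. By maximality, $r\ge\Lambda^{1/50}$.

Since $g\le s^{1/50}$ and $s\ge\Delta^{0.95}$, we have $g\Delta^{0.9}/s\le1$. Thus $\lfloor g|e|/s\rfloor$ takes at most $2m$ values. By Lemma 5.2(a) and Proposition 6.1(a), another $O(sC)$ queries divide the degree by at least $r$.

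Each such stage raises $\Lambda$ to at least $\Lambda^{1.02}$. As $\Lambda\le s$ while a hyperedge remains, there are $O(\log\log s)=O(C)$ stages. The total is $O(sC^2)$. □

*Proof of Theorem 7.2.* Let $C=\lceil c_0\ln(8L^3)\rceil$. Take the least $k\ge\sqrt C$ for which $r=r(C,k)$ satisfies $\ln r\ge\sqrt{L\ln L}$. Then $\ln r=\Theta(\sqrt{L\ln L})$. Reduce the degree to at most $s/r^{25}$.

By Lemma 5.2(b) and Proposition 6.1(b), $O(sC)$ queries now complete all but a $3/r$ fraction of the remaining hyperedges. After $O(L/\ln r)$ repetitions, none is left. The total is $O(s\ln r+sCL/\ln r)=O(s\sqrt{L\ln L})$. □

The bound $O(\Delta(\log\log n)^2)$ also holds with high probability for the random graph $G(n,p)$. If $np\ge L^2$, its degrees lie in one interval of length $\Delta^{0.9}$. Otherwise $\Delta=O(L^2)$ and Lemma 3.1 applies.

## 8 Future Research Directions

The main remaining question is whether every graph has a complete query set of size $O(\Delta)$. A first step would be to extend Theorem 7.1 to all graphs. Its degree assumption is used only to build a ruler with few types that covers every hyperedge. It would also be useful to replace $n$ by $\Delta$ in our two main bounds. Finally, we know no efficient way to perform the exchange in Lemma 5.1, so making these bounds algorithmic remains open.

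## A Appendix

### A.1 Probabilistic Tools

**Theorem A.1** (Chernoff bounds). *Let $Z$ be a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le\nu$. For $a>0$,*
$$\Pr[|Z-\mathbb EZ|\ge a]\le2\exp\big(-\tfrac13\min\{a^2/\nu,\,a\}\big),\qquad \Pr[Z\le\mathbb EZ/2]\le\exp(-\mathbb EZ/8).$$

**Theorem A.2** (Bounded differences [12]). *Let $F$ be a function of independent variables, where changing the $i$-th changes $F$ by at most $c_i$. Then $\Pr[F-\mathbb EF> a]\le\exp(-2a^2/\sum_i c_i^2)$ for $a>0$.*

**Theorem A.3** (Local Lemma; [11, Theorem 2.1] and [13]). *Consider finitely many bad events determined by independent variables, and let $0<\eta<1$. Suppose each shares variables with at most $d$ others and has probability at most $\eta(1-\eta)^d$. Then all can be avoided, and the Moser–Tardos algorithm does so with at most $\eta/(1-\eta)$ expected resamplings per event. Conditioning on avoiding them multiplies the probability of any event by at most $(1-\eta)^{-b}$, where $b$ is the number of bad events with which it shares variables.*

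### A.2 Proof of Lemma 4.2

Since $\sqrt2<1.5$, we can choose $t_1$ so that $w_{t_1}\ge2$ and $\sum_{t\ge t_1}(2^{t/2}+2)/w_t\le1/2$.

(i) If $Y_t\le1+\sum_{j<t}Y_j$ for every $t$, then by induction the subset sums include all integers from $0$ to $\sum_tY_t$ [6]. For $t<t_1$ this condition holds because $Y_t=2^t$, and also $Y_t\ge\rho m_t$. For $t\ge t_1$ we have $|Y_t-\rho m_t|\le1.5^t/100$. Using $\sum_{j<t}m_j=m_t+1.5^t-3$, we get
$$1+\sum_{j<t}Y_j-Y_t\ \ge\ 1-3\rho+(\rho-0.03)\,1.5^t\ \ge\ 0.$$
Finally, $Y_h\ge2^h/16=16g$.

(ii) Let $E$ be the event that $Y_t=2^t$ for all $t<t_1$. It prescribes boundedly many multinomial counts, each with mean between two positive constants. So $\Pr[E]$ is at least a positive constant.

Given $E$, each $Y_t$ with $t\ge t_1$ is binomial with mean $\rho m_t(1+O(1/r))$. Since $m_t=O(\sqrt r)$, this mean is within 2 of $\mu_t$, and the variance is at most $2^t$. Therefore
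$$\mathbb E\Big[\prod_t\phi_t\,\Big|\,E\Big]\ge1-\sum_{t\ge t_1}\frac{2^{t/2}+2}{w_t}\ge\frac12.$$

(iii) For $t\geq t_1$, the event $\phi_t=0$ requires $Y_t$ to deviate by at least $w_t-1$ from its mean, which is at most $2^t$. By Theorem A.1, this has probability at most $2\exp(-\Omega((9/8)^t))$. The variable $\sum_{t\le j}Y_t$ is binomial with mean at most $2^j$, so it exceeds $2^{j+2}$ with probability at most $2\exp(-2^j)$. A union bound finishes the proof. ■

### A.3 Proof of Lemma 4.3

Let $D=\deg\mathcal H\ge1$. For a subfamily $\mathcal G$ of at most $D$ hyperedges, let $F(\mathcal G)$ be its number of failing members divided by $D$. For $w\in X$, let $c(w)$ be its number of members containing $w$ divided by $D$. Then $\sum_wc(w)\le r$, and changing the label of $w$ changes $F$ by at most $c(w)$.

Let $I_j(\mathcal G)=\{w:c(w)>2^{-j}\}$, so that $|I_j|\le r2^j$. Let $F_j(\mathcal G)$ be the expectation of $F(\mathcal G)$ given the labels in $I_j$. Then $F_j=F$ for $j\ge2L$. Applying Theorem A.2 to the labels in $I_{j+1}\setminus I_j$ gives, for any $\tau>0$,
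$$\Pr[F_{j+1}-F_j>\tau/(2r)]\le\exp\big(-\tau^22^j/(2r^3)\big).\tag{8}$$

For a node $u$, let $\mathcal G_u$ consist of the hyperedges containing $u$. Define $j_1$ and $j_2$ by $2^{j_1}=r^{29}$ and $2^{j_2}=r^9$. Let $\mathcal G'_u$ consist of the members of $\mathcal G_u$ that avoid $I_{j_2}(\mathcal G_u)$. Then $I_{j_2}(\mathcal G'_u)$ is empty, so $F_{j_2}(\mathcal G'_u)\le r^{-80}$.

For $w\in X$, consider the bad event $F_{j_1}(\mathcal G_w)>r^{-12}$. By Markov's inequality it has probability at most $r^{-68}$, and it depends on at most $r^{30}$ labels. The relation $w'\in I_{j_1}(\mathcal G_w)$ is symmetric on $X$, so each label affects at most $r^{30}$ bad events. Theorem A.3 applies with $d=r^{60}$ and $\eta=r^{-61}$.

Condition on avoiding these bad events. The probability in (8) increases by a factor of at most
$$(1-\eta)^{-r^{31}2^{j+1}}\le\exp(4r^{-30}2^j).$$
Use (8) for each $\mathcal G_w$ with $w\in X$, taking $\tau=r^{-12}$ and $j_1\le j<2L$. Use it also for each $\mathcal G'_u$, taking $\tau=r^{-2}$ and $j_2\le j<2L$. Each of these at most $4nL$ events has conditional probability at most $\exp(-r^2/4)$, so some labeling avoids them all.

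Summing the increments for this labeling gives $F(\mathcal G_w)\le2r^{-12}$ for all $w\in X$, and $F(\mathcal G'_u)\le2r^{-2}$ for all $u$. Every member of $\mathcal G_u$ lies in $\mathcal G'_u$ or contains one of the at most $r^{10}$ nodes of $I_{j_2}(\mathcal G_u)$. Hence
$$F(\mathcal G_u)\le2r^{-2}+r^{10}\cdot2r^{-12}\le1/r$$
for every node $u$. ■
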